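# The Optimal Cooperation Gain of Adaptive Networks That Share Only Noisy Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*—In diffusion models of animal groups, an agent sends no message other than its current estimate, which its neighbors observe in noise. We determine, up to logarithmic factors, how much a network can gain from cooperation under this constraint when all strategies are allowed, linear or not. The nodes have identical Gaussian statistics, share a random seed, and track a random walk that is sufficiently slow for the given network. All neighbors of a node observe the same noisy signal. On every undirected graph, the best gain that can be guaranteed to all nodes equals an explicit minimum-cut value Γ, up to constants and a factor ln³(2Γ). Consequently, at a fixed noise level, a network of bounded degree is worth only a bounded number of pooled sensors. A fully connected network of N nodes is worth order √N. On large connected regular graphs, the optimal gain in network mean-square deviation is, up to a logarithm, at least of the order of the square of what diffusion LMS can attain with a common step-size and fixed weights.**

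***Index Terms*—Adaptive networks, noisy links, diffusion adaptation, tracking, implicit communication, vertex cuts.**

## I. Introduction

A fish in a school learns from its neighbors by watching where they head. Its own heading is both its estimate of the right direction and its message to the others. Diffusion adaptation has the same structure, since nodes exchange their current estimates. Over perfect links, and for small step-sizes, this exchange matches a centralized filter that pools all the data [1]. Tu and Sayed [2] added noise to the exchange, showed that averaging can then be worse than not cooperating, and found the optimal combination weights for two nodes. Later work analyzed larger networks [3], [4]. In particular, [4] allowed a drifting target and chose the weights by minimizing an upper bound on the error.

These results concern particular recursions. They do not say whether the loss comes from the recursion or from the links. A node could deliberately displace its estimate in order to inform its neighbors, and pay for the signal with its own accuracy. Such signaling makes optimal strategies difficult to find even for two agents [5], [6].

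In this paper, we characterize the best performance over all strategies. We measure the cooperation gain by the number of pooled sensors that would give the same tracking error. Let $t$ be the ratio of link noise to measurement noise, and let $\partial U$ be the set of nodes outside $U$ that have a neighbor in $U$. For the Gaussian model of Section II with sufficiently slow drift, Theorem 1 shows that the gain available to all nodes simultaneously is

$$\boxed{\;\Gamma=\min_{U\neq\emptyset}\left\{\varphi(|U|)+\frac{|\partial U|}{t}\right\},\qquad \varphi(m)=\min\left\{m,\;1+\sqrt{m/t}\right\}\;}\tag{1}$$

up to constants and a factor $\ln^3(2\Gamma)$. The first term is what a group can extract from its own data, and the second is what it can import through its boundary. Theorem 2 determines the gain in the network average of the error, up to one logarithm on connected regular graphs and up to constants on complete graphs. Theorem 3 bounds the gain of diffusion LMS for comparison.

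Limits on learning from actions have also been studied in economics. Vives [7] showed that rational agents learn a fixed state slowly from a noisy statistic of their actions. Brandl [8] bounded the learning rate of the slowest agent under arbitrary strategies, for a fixed state from a finite set and noiseless observation of actions. His bound does not depend on the network. Equilibrium learning about a changing state is studied in [9].

Our converse builds on the distributed data processing inequalities of Braverman et al. [10] and Barnes and Özgür [11], and on the use of transportation inequalities in [10]. We need a version that charges signal energy, allows unbounded likelihood ratios, and admits one player who may know the answer. Our construction builds on the fractional packings of connected dominating sets of Censor-Hillel, Ghaffari, and Kuhn [12] and of Ene, Korula, and Vakilian [13], from which we take the ideas of growing components in rounds and of using duality. Those packings assume global vertex connectivity and lose a factor $\ln N$. Ours assumes only that small sets have large boundaries, and its loss does not depend on $N$.

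## II. System Model

Consider an undirected graph on a set $V$ of $N$ nodes. Node $k$ has $\Delta_k$ neighbors, not counting itself. The nodes track a vector $w_i^\circ\in\mathbb R^M$ from regression data:

$$w_i^\circ=w_{i-1}^\circ+q_i,\quad w_0^\circ=0,\qquad d_k(i)=u_{k,i}w_i^\circ+v_k(i).\tag{2}$$

At time $i$, node $k$ observes $\{d_k(i),u_{k,i}\}$ and forms an estimate $w_{k,i}$, with $w_{k,0}=0$. As in [2], all of its neighbors then receive

$$\bar w_{k,i}=w_{k,i}+n_{k,i}.\tag{3}$$

The variables $q_i$, $u_{k,i}$, $v_k(i)$, and $n_{k,i}$ are mutually independent, zero-mean, and Gaussian, with positive covariances $\sigma_q^2I_M$, $\sigma_u^2I_M$, $\sigma_v^2$, and $\sigma_n^2I_M$.

A *strategy* specifies each $w_{k,i}$ as an arbitrary measurable function of the data of node $k$ up to time $i$, the signals (3) of its neighbors before time $i$, and a shared seed that is independent of all the variables above. It may be designed with knowledge of the graph and the variances. The mean-square deviation (MSD) of node $k$ is

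$$\mathrm{MSD}_k=\limsup_{I\to\infty}\frac1I\sum_{i=1}^{I}E\|w_i^\circ-w_{k,i}\|^2 .$$

To first order in $\sigma_q$, a stand-alone LMS filter with its best step-size has deviation $\mathrm{MSD}_0=M\sigma_q\sigma_v/\sigma_u$ [14], and pooling $g$ sensors divides this value by $\sqrt g$. We therefore define the optimal gains

$$G=\sup\left(\frac{\mathrm{MSD}_0}{\max_k \mathrm{MSD}_k}\right)^2,\qquad G_{\rm av}=\sup\left(\frac{\mathrm{MSD}_0}{\frac1N\sum_k \mathrm{MSD}_k}\right)^2,\tag{4}$$

where the suprema are over all strategies. Introduce

$$t=\sigma_u^2\sigma_n^2/\sigma_v^2,\qquad \epsilon=\sigma_u\sigma_q/\sigma_v .$$

By rescaling, we assume that $\sigma_u=\sigma_v=1$, $\sigma_n^2=t$, and $\sigma_q=\epsilon$. Then $\mathrm{MSD}_0=M\epsilon$, and we write $D_k=\mathrm{MSD}_k/\epsilon$.

The letters $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line. The phrase *for slow drift* means for all $\epsilon$ below a positive threshold that depends only on the graph, $t$, and $M$.

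## III. Mean-Square Performance

### A. Information Carried by Weak Signals

We first bound what a player with weak evidence can reveal about a bit. We use the Gaussian transportation inequality [15]: if $\nu$ is Gaussian with identity covariance, then for every law $\nu'$ and every Lipschitz function $f$,

$$|E_{\nu'}f-E_\nu f|\le \mathrm{Lip}(f)\sqrt{2\,\mathrm{KL}(\nu'\|\nu)}.\tag{5}$$

Call an input $X$ *$\beta$-weak* if, under hypothesis $\theta\in\{0,1\}$, its law $\nu_\theta$ is Gaussian with identity covariance, and the two means are at squared distance at most $\beta\le1$.

*Lemma 1:* Let $Z$ be generated from a $\beta$-weak input $X$ by a kernel that does not depend on $\theta$. Under hypothesis $\theta$, let $P_\theta$ be the law of $Z$ and $I_\theta$ the mutual information between $X$ and $Z$. Then

$$\mathrm{KL}(P_0\|P_1)+\mathrm{KL}(P_1\|P_0)\le 8\beta(I_0+I_1).$$

*Proof:* Let $p_\theta$ be densities of $P_\theta$, let $\ell=\ln(p_1/p_0)$, and let $K_\theta(z)=\mathrm{KL}(\nu_\theta(\cdot|z)\|\nu_\theta)$. Since $I_\theta=\int p_\theta K_\theta$, it suffices to prove the pointwise bound

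$$(p_1-p_0)\ell\le8\beta(p_0K_0+p_1K_1).\tag{6}$$

The function $\lambda=\ln(d\nu_1/d\nu_0)$ is $\sqrt\beta$-Lipschitz, and $E_1\lambda\le\beta/2$. From $e^{-\ell}=E_1[e^{-\lambda}|z]$, Jensen's inequality, and (5),

$$\ell\le E_1[\lambda|z]\le\beta/2+\sqrt{2\beta K_1}.$$

If $\ell\ge\beta$, then $\ell^2\le8\beta K_1$, and (6) follows from $(p_1-p_0)\ell\le p_1\ell^2$. The case $\ell\le-\beta$ is symmetric.

Suppose $|\ell|<\beta$. The function $\psi=\tanh(\lambda/2)$ is $(\sqrt\beta/2)$-Lipschitz and satisfies $d\nu_1-d\nu_0=\psi\,(d\nu_1+d\nu_0)$. Integrating shows that $b=E_1\psi$ equals $-E_0\psi$. Since $\nu_1$ is a translate of $\nu_0$, we get $2b\le\beta/2\le1/2$. Passing the same identity through the kernel gives

$$(1-b)(p_1-p_0)=\sum_\theta p_\theta\big(E_\theta[\psi|z]-E_\theta\psi\big).$$

By (5) and the Cauchy–Schwarz inequality,

$$\frac{(p_1-p_0)^2}{p_0+p_1}\le\frac{8\beta}{9}(p_0K_0+p_1K_1).$$

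Finally, $|\ell|\le3\tanh(|\ell|/2)=3|p_1-p_0|/(p_0+p_1)$ for $|\ell|\le1$, and (6) follows. ∎

Now consider the following protocol. The bit $\theta$ is uniform, and the players have inputs that are independent given $\theta$. The players in two disjoint sets $O$ and $W$ have $\beta$-weak inputs. One further player, denoted by $*$, has an arbitrary input.

At step $0$, the inputs of $O$ are published. At each of finitely many steps $m\ge1$, a prescribed player publishes $z_m=s_m+\xi_m$. Here $s_m$ is a function of that player's input and the public record, and $\xi_m$ is a fresh standard Gaussian vector. Let $\mathcal E_l$ be the expected sum of $\|s_m\|^2$ over the steps of player $l$.

*Lemma 2:* The minimum mean-square error $\Phi$ in estimating $2\theta-1$ from the final record satisfies

$$1-\Phi\le\beta|O|+32\beta\sum_{l\in W}\mathcal E_l+4\mathcal E_* .\tag{7}$$

*Proof:* Let $P_\theta^m=P_\theta^{m-1}\pi_\theta^m$ be the density of the record through step $m$, where $P_\theta^{-1}=1$ and $\pi_\theta^m$ is the conditional density of step $m$. The minimum error after step $m$ is

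$$\Phi_m=\int\frac{2P_0^mP_1^m}{P_0^m+P_1^m},\qquad \Phi_{-1}=1.$$

For $a,b>0$ and densities $\pi_0,\pi_1$, the identity

$$(a\pi_0+b\pi_1)(b\pi_0+a\pi_1)=(a+b)^2\pi_0\pi_1+ab(\pi_0-\pi_1)^2$$

gives

$$\frac{2ab}{a+b}-\int\frac{2ab\,\pi_0\pi_1}{a\pi_0+b\pi_1}
=\frac{2a^2b^2}{(a+b)^2}\int\frac{(\pi_0-\pi_1)^2}{a\pi_0+b\pi_1}
\le4\min(a,b)\int(\sqrt{\pi_0}-\sqrt{\pi_1})^2 .$$

Write $h_m=\int(\sqrt{\pi_0^m}-\sqrt{\pi_1^m})^2$, which is a function of the earlier record. Summing over the steps,

$$1-\Phi\le4\sum_m J_m,\qquad J_m=\int\min(P_0^{m-1},P_1^{m-1})\,h_m .\tag{8}$$

For two Gaussians with identity covariance and means $s,s'$, the integral defining $h_m$ is at most $\|s-s'\|^2/4$. Hence $J_0\le\beta|O|/4$. Later steps of players in $O$ have $h_m=0$. At a step of player $*$, both conditional densities are Gaussian mixtures, so joint convexity gives

$$h_m\le\tfrac12\sum_\theta E_\theta\big[\|s_m\|^2\,\big|\,\text{earlier record}\big].$$

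These steps contribute at most $\mathcal E_*$ to $\sum_mJ_m$.

Fix $l\in W$. Write $P_\theta^m=f_\theta^mF_\theta^m$, where $f_\theta^m$ collects the factors $\pi_\theta$ from the steps of $l$. Because the inputs are independent given $\theta$, the joint law of the input $x$ of player $l$ and the record is

$$\nu_\theta(dx)\;F_\theta^m\prod_{\text{steps }j\le m\text{ of }l}\phi(z_j-s_j),\tag{9}$$

where $\phi$ is the standard Gaussian density.

Put $H^m=\min(F_0^m,F_1^m)$. At a step of $l$, we have $H^m=H^{m-1}$. At any other step, $H^m/H^{m-1}$ integrates to at most one over the new symbol. We can therefore define an auxiliary experiment. Player $l$ behaves as before. Every other symbol is drawn from the subprobability density $H^m/H^{m-1}$, and the experiment halts with the remaining probability.

The auxiliary record is generated from $x$ by a kernel that does not depend on $\theta$. Until halting, the joint law is (9) with $F_\theta^m$ replaced by the smaller factor $H^m$. Thus, under each hypothesis, player $l$ spends no more expected energy than in the original protocol.

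Compare the auxiliary record with the one obtained when $l$ sends pure noise. The chain rule for relative entropy bounds $I_\theta$ by half the expected energy under $\theta$, so $I_0+I_1\le\mathcal E_l$. Apply Lemma 1 and the chain rule again. Since $h_m$ is at most the relative entropy in either direction,

$$8\beta\mathcal E_l\ge\sum_{\text{steps }m\text{ of }l}\int(f_0^{m-1}+f_1^{m-1})H^{m-1}h_m\ge\sum_{\text{steps }m\text{ of }l}J_m .$$

Substitution into (8) proves (7). ∎

### B. Cut Relation for Arbitrary Strategies

An accurate estimate stays close to $w_i^\circ$, and so it carries little signal energy. This observation turns Lemma 2 into a relation among the deviations.

*Lemma 3:* Let $L\ge30N$ be an integer, and suppose that $\tau=L\epsilon$ satisfies $32\tau^2\le1$. Let $k\in O\subseteq U\subseteq V$. Every strategy with finite deviations satisfies

$$D_k\ge\tau\left[\frac14-C\Big(\tau^2|O|+\tau^2\sum_{l\in U\setminus O}\eta_l+\sum_{l\in\partial U}\eta_l\Big)\right],\qquad \eta_l=\frac{\tau(D_l+\tau)}{t}.\tag{10}$$

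*Proof:* Fix $i\ge0$, and let $e_1$ be the first coordinate vector. Put $\zeta=e_1^T(w^\circ_{i+L}-w_i^\circ)$, which has variance $\tau\epsilon$, and let $\theta$ be the indicator of $\zeta>0$. Condition on:

- the seed and all regressors;
- all drift and noise variables up to time $i$;
- the magnitude $|\zeta|$ and the vectors $q_{i+j}-(\zeta/L)e_1$ for $1\le j\le L$.

The bit $\theta$ remains uniform. Given $\theta$, the vectors $X_l=(d_l(i+j))_{j=1}^L$ are independent Gaussians with identity covariance. The two means of $X_l$ differ in entry $j$ by $2|\zeta|(j/L)u_{l,i+j}e_1$.

Let $\mathcal A$ be the event that $\tau\epsilon\le\zeta^2\le4\tau\epsilon$ and that $\sum_j(u_{l,i+j}e_1)^2\le2L$ for every $l$. It is determined by the conditioning variables. Chebyshev's inequality gives

$$P(\mathcal A)\ge0.27(1-2N/L)\ge1/4.$$

On $\mathcal A$, every $X_l$ is $\beta$-weak with $\beta=32\tau^2$.

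Apply Lemma 2 with $W=U\setminus O$. The published symbols are $(\bar w_{l,j}-w_i^\circ)/\sqrt t$, for $l\in U\cup\partial U$ and $i<j<i+L$, in order of time. Player $*$ holds the data of $V\setminus U$ and the link noises of $V\setminus(U\cup\partial U)$ in this window. From these and the record, it can compute the estimates of all nodes outside $U$, and it publishes the symbols of $\partial U$. Each node in $U$ hears only published signals. Hence the strategy defines a protocol of the required form, and $w_{k,i+L}$ is a function of its record.

The first coordinate of $w^\circ_{i+L}$ is a known number plus $|\zeta|(2\theta-1)$. Therefore

$$E\|w^\circ_{i+L}-w_{k,i+L}\|^2\ge\tau\epsilon\,E[\mathbf 1_{\mathcal A}\Phi].$$

The unconditional expected energy of the symbols of node $l$ is at most

$$\frac2t\sum_{i<j<i+L}\Big(E\|w_j^\circ-w_{l,j}\|^2+M\tau\epsilon\Big).$$

Its average over $i$ has upper limit at most $2M\eta_l$. Inserting (7) and averaging over $i$ gives (10). ∎

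### C. A Signaling Strategy

Fix an integer $g\ge1$. We say that a set $S\subseteq V$ *serves* node $k$ if $k$ or one of its neighbors belongs to a connected subset of $S$ with at least $g$ nodes.

*Lemma 4:* Suppose that a random set $S$ serves each node with probability at least $1/2$, and let $p_l=P(l\in S)$. For slow drift, there is a strategy with

$$D_l\le Cg^{-1/2}\,(1+p_l\,t\,g\ln g)\qquad\text{for all } l.\tag{11}$$

*Proof:* Put $\tau=g^{-1/2}$ and $\delta=\sqrt{\tau\epsilon}$. Divide time into blocks of length $L=\lceil\tau/\epsilon\rceil$.

*1) Local estimates.* At the end of a block, node $l$ computes the least-squares estimate $y_l$ from its own data in that block. Index the block by $j=1,\dots,L$, let $w^\circ$ be the target at its end, and put $R_j=\sum_{j'\le j}u_{l,j'}^Tu_{l,j'}$. Then $y_l-w^\circ=\alpha_l+\omega_l$, where

$$\alpha_l=-\sum_jR_L^{-1}R_{j-1}q_j,\qquad \omega_l=R_L^{-1}\sum_ju_{l,j}^Tv_l(j).$$

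Both terms are Gaussian given the regressors. The diagonal entries of $R_L$ are $\chi^2_L$, and those of $R_L^{-1}$ are reciprocals of $\chi^2_{L-M+1}$ variables. Hence $\|R_L\|/L$ and $L\|R_L^{-1}\|$ have bounded eighth moments for large $L$. It follows that

$$E\|\alpha_l\|^4\le C\delta^4,\qquad E\|\omega_l\|^4\le Cg^2\delta^4 .\tag{12}$$

The $\omega_l$ are independent and have zero mean. If $g=1$, each node holds its latest $y_l$, which proves (11). Assume that $g\ge2$.

Let $Y_l\in\mathbb Z^M$ be $y_l/\delta$ rounded coordinatewise. For any set $K$ of $g$ nodes, (12) shows that $\bar y=(\delta/g)\sum_{l\in K}Y_l$ satisfies

$$E\|\bar y-w^\circ\|^2\le C\delta^2,\qquad E\|\bar y-y_k\|^4\le Cg^2\delta^4\quad\text{for all }k.\tag{13}$$

*2) Routing.* For each block, use the seed to draw an independent copy of $S$. Discard its components with fewer than $g$ nodes. In the rest, choose a maximal family of disjoint connected sets of exactly $g$ nodes, called cores. Each component left after removing the cores has fewer than $g$ nodes. Thus every retained node is joined to a core by a path in $S$ of length less than $g$.

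Let $Q=2g^2$. During the next block, each core adds its vectors $Y_l$ modulo $Q$ along a spanning tree. The sum is passed back down the tree and onward along shortest paths from the cores. Each retained node broadcasts the sum it obtains, so every served node obtains one. A node sends at most two messages, and the result at any node depends on at most $3g$ receptions.

*3) Signaling.* Each node keeps a base estimate that is constant during a block, and it uses this value as $w_{l,i}$ except for the following pulses. Every message is allotted its own $Q$ consecutive instants, which is possible once $L\ge2NQ$. In each coordinate, the sender adds a pulse of height $s$ at the instant indexed by the residue to be sent. The receiver selects the instant with the largest received value. The base estimate does not affect this decision.

A reception fails with probability at most $MQe^{-s^2/(4t)}$, conditionally on the seed, the data, the drift, and all earlier link noise. Choose $s^2=4t\ln(MQg^3)\le Ct\ln g$. A served node then obtains a wrong residue with conditional probability at most $3/g^2$.

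*4) Decoding.* Node $k$ finds the integer vector with the received residue that is nearest to $gy_k/\delta$, and multiplies it by $\delta/g$ to obtain $\hat y$. We always have $\|\hat y-y_k\|_\infty\le g\delta$.

If the residue is correct, then $\hat y=\bar y$ unless $\|\bar y-y_k\|\ge g\delta$. In either case,

$$\|\hat y-\bar y\|\le C\|\bar y-y_k\|^2/(g\delta),$$

and the right side has mean square at most $C\delta^2$ by (13). Wrong residues contribute at most $(3/g^2)\,Cg^2\delta^2$. Hence $E\|\hat y-w^\circ\|^2\le C\delta^2$, conditionally on the seed.

A served node adopts $\hat y$ as its base estimate after the block used for signaling. Other nodes keep their previous base estimate, which is initially zero. The expected age of a base estimate is at most $3L$, so its mean-square error is at most $C\delta^2+CL\epsilon^2\le C\delta^2$. The pulses add at most

$$Cp_ls^2/L\le C\delta^2p_l\,t\,g\ln g$$

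to the time average. Since $\delta^2=\epsilon g^{-1/2}$, this proves (11). ∎

## IV. Optimal Cooperation Gain

If the pulses were free, the choice $S=V$ would give a gain of order $N$ on every connected graph. Since they are not, we need a random set that serves every node but contains each node only rarely.

*Lemma 5:* Let $\kappa\ge1$ and $g\ge2$ be integers. Suppose that every nonempty $U$ with $|U|\le\kappa g$ has $|\partial U|\ge\kappa$. Then there is a random set $S$ that serves each node with probability at least $1/2$ and satisfies $P(l\in S)\le C(\ln g)^2/\kappa$ for all $l$.

*Proof:* Put $J=\lceil\log_2g\rceil$ and $a=\ln(2J+2)$. The distributions of $S$ that serve each node with probability at least $1/2$ form a compact convex set. By the minimax theorem, it suffices to find, for each choice of costs $x_l\ge0$, one such distribution with

$$E\,x(S)\le(J+1)(a+3)\,x(V)/\kappa,\qquad x(S)=\sum_{l\in S}x_l.\tag{14}$$

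By a *sample* we mean a set that contains each node independently with probability $\min(1,a/\kappa)$. It misses any given set of $\kappa$ nodes with probability at most $e^{-a}$.

*1) Growth step.* Suppose we are given disjoint connected sets, called clusters, each with fewer than $g$ nodes. We construct a random set $T$ with $E\,x(T)\le(a+3)x(V)/\kappa$ and the following property. For each cluster, with probability at least $1-e^{-a}$, its component in the union of $T$ and the clusters contains another cluster or has at least $g$ nodes.

Let $\rho(v)$ be the least total cost of the interior nodes of a path from a cluster to $v$. Dijkstra's algorithm gives a shortest-path forest rooted at the cluster nodes. It lists the reachable nodes in nondecreasing order of $\rho$, with roots first and parents before children. The *cell* of a cluster $K$ is the union of the trees rooted in $K$. Let $W_K$ consist of the first $\kappa g$ nodes of this cell, or of the whole cell if it is smaller. The sets $W_K$ are disjoint, contain their clusters, and are closed under taking ancestors.

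There are $\kappa$ paths from $K$ to distinct nodes outside $W_K$, with disjoint interiors in $W_K\setminus K$. Otherwise, Menger's theorem gives a set of fewer than $\kappa$ nodes, disjoint from $K$, that meets every path from $K$ to $V\setminus W_K$. After deleting it, the nodes reachable from $K$ form a set $U\subseteq W_K$ with $|\partial U|<\kappa$, contrary to the hypothesis.

Draw one sample and put it in $T$. For each cluster $K$ that has a sampled endpoint, choose one such endpoint $v$ uniformly, and add the interior of its path to $T$. Let $\lambda_K$ be the cost of this interior, with $\lambda_K=0$ if no endpoint was sampled. Each path is chosen with probability at most $1/\kappa$, so $E\lambda_K\le x(W_K)/\kappa$. Also, $\rho(v)\le\lambda_K$. There are two cases.

- If $v$ lies in another cell, add the interior of its forest path. This joins $K$ to another cluster at an additional cost of at most $\lambda_K$.
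- If $v$ lies in the cell of $K$, then $|W_K|=\kappa g$ and $\rho\le\lambda_K$ on $W_K$. List $W_K$ in depth-first preorder and cut the list into $\kappa$ intervals of $g$ nodes. Add the cheapest interval, together with the interior of the forest path to its first node. Every ancestor of a node in the interval either lies in the interval or is an ancestor of its first node. Hence the whole interval is now connected to $K$, at an additional cost of at most $x(W_K)/\kappa+\lambda_K$.

Summing over the disjoint sets $W_K$ gives the claimed bound on $E\,x(T)$.

*2) Iteration.* Begin with $S$ equal to a sample, and take its nodes as singleton clusters. For $j=1,\dots,J$, perform the growth step with fresh randomness and add $T$ to $S$. The new clusters are those components of the union of $T$ and the old clusters that have at least $2^j$ and fewer than $g$ nodes.

A cluster for which step $j$ succeeds lies either in a new cluster or in a connected subset of $S$ with at least $g$ nodes. No clusters remain after step $J$. Every node has at least $\kappa$ neighbors, so it has a neighbor in the first sample except with probability $e^{-a}$. Following the cluster of that neighbor shows that the node is served except with probability $(J+1)e^{-a}=1/2$. Adding the costs gives (14). ∎

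We can now state the main result.

*Theorem 1:* For every undirected graph and every $t>0$, and for slow drift,

$$\boxed{\;c\,\frac{\Gamma}{\ln^3(2\Gamma)}\le G\le C\,\Gamma\;}\tag{15}$$

where $\Gamma$ is given by (1), and $c$ and $C$ depend only on $M$.

*Proof:* Note that $\Gamma\ge1$. For the upper bound, let $U$ attain the minimum in (1), and pick $k\in U$. Let $\gamma>0$ be a small constant. For slow drift, we can choose $\tau$ as in Lemma 3 with $\gamma/(4\Gamma)\le\tau^2\le\gamma/\Gamma$.

Suppose that a strategy has $D_l\le\tau/8$ for all $l$, so that $\eta_l\le2\tau^2/t$. If $\varphi(|U|)=|U|$, take $O=U$. Otherwise take $O=\{k\}$, and note that $|U|/t\le\Gamma^2$. In both cases,

$$\tau^2|O|+\tau^2\sum_{U\setminus O}\eta_l+\sum_{\partial U}\eta_l\le3\gamma+2\gamma^2 .$$

For small $\gamma$, (10) gives $D_k>\tau/8$, a contradiction. Thus $\max_lD_l>\tau/8$ for every strategy, and $G\le C\Gamma$.

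For the lower bound, Lemma 4 with $g=1$ gives $G\ge c$, so we may assume that $\Gamma$ exceeds a large constant. Put $\Lambda=\ln^3\Gamma$ and $g=\lfloor\Gamma/(6\Lambda)\rfloor\ge2$. By Lemma 4, it suffices to find a random set that serves each node with probability at least $1/2$ and has $p_l\,t\,g\ln g\le C$.

Suppose first that $tg\Lambda\le1$. Each component of the graph has empty boundary, and hence at least $\Gamma$ nodes by (1). We can therefore take $S=V$.

Otherwise, put $\kappa=\lceil tg\Lambda\rceil\le2tg\Lambda$. A nonempty set with $|U|\le\kappa g$ and $|\partial U|<\kappa$ would give

$$\Gamma\le1+\sqrt{\kappa g/t}+\kappa/t\le1+g\sqrt{2\Lambda}+2g\Lambda\le5g\Lambda<\Gamma .$$

Hence Lemma 5 applies, and $p_l\,t\,g\ln g\le C(\ln g)^3/\Lambda\le C$. ∎

Two choices of $U$ in (1) are of particular interest. Taking $U=V$ gives $G\le C(1+\sqrt{N/t})$, and taking $U=\{k\}$ gives $G\le C(1+\Delta_k/t)$. For the network average on a connected regular graph, these two cuts determine the gain up to one logarithm.

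*Theorem 2:* Consider a connected graph with $N\ge2$ and with degrees between $\Delta_{\min}\ge1$ and $\Delta_{\max}$. Put $\Gamma_\Delta=\min\{\varphi(N),1+\Delta/t\}$. For every $t>0$ and for slow drift,

$$c\,\frac{\Gamma_{\Delta_{\min}}}{\ln(2\Gamma_{\Delta_{\min}})}\le G_{\rm av}\le C\,\Gamma_{\Delta_{\max}} .\tag{16}$$

If the graph is complete, then

$$c\,\varphi(N)\le G\le G_{\rm av}\le C\,\varphi(N).\tag{17}$$

*Proof:*

*1) Upper bounds.* Choose $\tau$ as in Theorem 1, with $\Gamma_{\Delta_{\max}}$ in place of $\Gamma$. Suppose that the average $D$ of the $D_l$ is at most $\tau/16$.

If $\Gamma_{\Delta_{\max}}=\varphi(N)$, take $U=V$ and a node $k$ with $D_k\le D$. Since $\sum_l\eta_l\le2N\tau^2/t$, we obtain the same contradiction as before.

Otherwise, averaging over the nodes gives a node $k$ with

$$D_k+\frac1{\Delta_{\max}}\sum_{l\in\partial\{k\}}D_l\le2D\le\frac\tau8 .$$

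Then $\sum_{l\in\partial\{k\}}\eta_l\le2\tau^2\Delta_{\max}/t$, and (10) with $O=U=\{k\}$ again gives a contradiction. Hence $D>\tau/16$, which proves the upper bounds in (16) and (17).

*2) Lower bound in (16).* Write $\Delta=\Delta_{\min}$. We may assume that $\Gamma_\Delta$ is large, so that $t\Gamma_\Delta\le2\Delta$ and $t\Gamma_\Delta^2\le4N$. Put $g=\lfloor\Gamma_\Delta/\ln\Gamma_\Delta\rfloor\le N$.

We use a standard construction of connected dominating sets. Take a maximal set $Z$ of nodes at pairwise distance at least three. Then $|Z|\le N/\Delta$, and every node is within distance two of $Z$. Joining the pairs of $Z$ at distance at most five makes $Z$ connected, so $Z$ lies in a connected set of at most $5N/\Delta$ nodes.

Select each node independently with probability $1/\Delta$, and attach it to this set through at most one further node. If necessary, enlarge the result to a connected set of $g$ nodes. The resulting set $S$ serves each node with probability at least $1-1/e$, and $E|S|\le7N/\Delta+g$. Hence

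$$\frac1N\sum_lp_l\,t\,g\ln g\le\Big(\frac7\Delta+\frac gN\Big)t\Gamma_\Delta\le18 .$$

Lemma 4 gives $G_{\rm av}\ge cg$.

*3) Lower bound in (17).* We may assume that $\varphi(N)\ge2$. Put $g=\lfloor\varphi(N)/2\rfloor$, so that $g\le N$ and $g^2t\le N$. Use the blocks and the local estimates of Lemma 4, and set

$$m=\lceil g\max(1,t)\rceil\le N,\qquad L'=\lceil L\min(1,t)\rceil\le L.$$

In each block, a uniformly random set of $m$ nodes use their latest $y_l$ as their estimate for $L'$ instants. Each node averages what it receives from them, using its own $y_l$ directly if it was selected. It adopts the average as its base estimate for the next block, and uses the base estimate at all other instants.

By (12), the base estimates have mean-square error at most

$$C\big(\delta^2+g\delta^2/m+t/(mL')\big)\le C\delta^2.$$

For slow drift, displaying $y_l$ adds at most

$$\frac mN\,\frac{L'}L\,Cg\delta^2\le C\,\frac{g^2t}{N}\,\delta^2\le C\delta^2$$

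to the deviation of each node. Thus $G\ge cg$. ∎

Finally, we compare these limits with the Combine-then-Adapt algorithm of [2]:

$$\psi_{k,i-1}=a_{k,k}w_{k,i-1}+\sum_{l\ne k}a_{k,l}\bar w_{l,i-1},\qquad
w_{k,i}=\psi_{k,i-1}+\mu u_{k,i}^T\big[d_k(i)-u_{k,i}\psi_{k,i-1}\big].\tag{18}$$

The off-diagonal weights vanish outside the edges of the graph, and $A=[a_{k,l}]$ is nonnegative with unit row sums. The iterates that the Adapt-then-Combine algorithm transmits obey the same recursion.

*Theorem 3:* If $\epsilon\le1/4$, then for every such matrix $A$ and every $\mu>0$, the strategy (18) satisfies

$$(\mathrm{MSD}_0/\mathrm{MSD}_k)^2\le32\max\{1,\sqrt{\Delta_k/t}\}$$

at every node with $\Delta_k\ge1$.

*Proof:* If $\mu\ge1/2$, the latest measurement noise alone gives $\mathrm{MSD}_k\ge M/4\ge\mathrm{MSD}_0$. Assume that $\mu<1/2$, and put $r=1-\mu$ and $b=1-a_{k,k}$.

Write $u_{k,i}^Tu_{k,i}$ as $I_M$ plus a zero-mean fluctuation. The errors then obey a linear recursion with matrix $rA\otimes I_M$. Its driving terms come from the drift, the measurement noise, the link noise, and this fluctuation. They are uncorrelated with each other and over time.

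Discard the contribution of the fluctuation. Since $A$ is nonnegative with unit row sums, $(A^j)_{k,k}\ge(1-b)^j$, and $\sum_{l\neq k}a_{k,l}^2\ge b^2/\Delta_k$, unrolling the recursion gives

$$\frac{\mathrm{MSD}_k}{M}\ge\frac{\epsilon^2r^2}{1-r^2}+\frac{\mu^2+r^2tb^2/\Delta_k}{1-r^2(1-b)^2}
\ge\frac{\epsilon^2}{8\mu}+\frac{\mu^2+\chi^2b^2}{8(\mu+b)},$$

where $\chi=\min\{1,\sqrt{t/\Delta_k}\}$. Now $\mu^2+\chi^2b^2\ge(\mu+\chi b)^2/2\ge\chi\mu(\mu+b)/2$. The right side is therefore at least

$$\frac{\epsilon^2}{8\mu}+\frac{\chi\mu}{16}\ge\epsilon\sqrt{\chi/32}.\qquad∎$$

## V. Examples

In this section, we evaluate the results on several topologies, always for slow drift.

*Fully connected networks.* By (17), a gain of order $N$ is possible exactly when $Nt$ stays bounded as $N$ grows. For fixed $t$, the gain has order $\sqrt{N/t}$. The optimal tracking error then decays as $N^{-1/4}$, compared with $N^{-1/2}$ for pooled data.

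*Networks of bounded degree.* In a connected graph, every nonempty proper subset has a nonempty boundary. Hence

$$\min\{\varphi(N),1+1/t\}\le\Gamma\le\min\{\varphi(N),1+\Delta_{\max}/t\}.$$

Rings, grids, and bounded-degree expanders thus have the same optimal gain up to degree and logarithmic factors. For fixed $t$, this gain remains bounded as the network grows.

*Regular networks.* On a sufficiently large connected $\Delta$-regular graph with $\Delta\ge t$, Theorem 2 gives a gain of order $\Delta/t$ up to one logarithm. By Theorem 3, the gain of (18) is at most $32\sqrt{\Delta/t}$. When $\Delta/t$ is large, no choice of fixed combination weights and common step-size closes this gap.

*A chain of cliques.* Let $t=1$, and join at least $m$ cliques of size $m$ in a chain by single edges with distinct endpoints. Every nonempty $U$ has $|U|+|\partial U|\ge m$, while one clique has at most two boundary nodes. Therefore $\sqrt m\le\Gamma\le\sqrt m+3$. Up to logarithms, $G$ has order $\sqrt m$, whereas $G_{\rm av}$ has order $m$ by (16). For large $m$, the best average accuracy thus requires some nodes to be much less accurate than the average.

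## VI. Concluding Remarks

In this paper, we characterized the gain from cooperation when a node's estimate is its only message. The bounds show that link noise imposes a loss that no strategy avoids, and that diffusion LMS can lose substantially more.

The proofs also apply when each receiver has its own independent link noise. The strategies are unchanged. In Lemma 3, one publishes every received copy, which multiplies the energies by at most $\Delta_{\max}$. Theorems 1 and 2 therefore hold in that model with constants that also depend on $\Delta_{\max}$.

We have not determined whether the logarithmic factors in (15) and (16) are necessary. The strategies use knowledge of the graph and a shared schedule. The results also require slow drift, and so do not cover the regime in which propagation delay across the network is significant.
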